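# The Price of One-Pass Contacts in D2D Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online caching over $T$ requests in a device-to-device (D2D) network with $H$ caches of size $C$, $U$ requesting users and a sufficiently large catalog. Each request meets at most $J\ge2$ caches, one after another and at non-decreasing cost, and control messages travel only over these contacts. If requesters have no caches, learning stalls at exactly the fraction $1-(1-1/J)^J$ of the saving of the best static placement. A policy that passes on one scalar attains this fraction up to an additive $\sqrt{CHJT}$. No policy can guarantee more for $T\le U\lfloor H/J^2\rfloor$, even with unlimited messages. We also find the exact fraction for caches enlarged by any integer factor, and it is always below one. Finally, for $U\ge CJ$, $J\ge3$ and $H\ge8$, the minimax regret is $\Theta(\min\{T,\sqrt{HUT}\})$, both for cacheless requesters and when every device caches and requests. If users could report back to the caches they have just left, the regret would be at most $\sqrt{CHJT}$.

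## I. Introduction

Devices that store files for each other can relieve a base station (BS) of much of its traffic. The gain depends on coordination, since a cache should hold what its visitors will not find elsewhere. No device can judge this from its own traffic alone.

Paschos, Destounis and Iosifidis [1] showed that this coordination can be learned. In their policy, DOCP, a requester inspects all caches in range, solves a routing problem, and returns a Lagrange multiplier to each cache. The caches then take gradient steps. DOCP has no regret for any request pattern, and [1] observes that the bound is unchanged under mobility and user churn, which are modeled as time-varying link costs.

That observation needs two passes over the caches: one to read their contents and one to return the multipliers. A moving user, however, often collects a file from successive encounters, as in the contact models of [6], [7]. The multiplier of the first cache depends on the later encounters, and when it becomes known that cache is out of range. We ask how much of the guarantee in [1] survives with a single pass.

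Later work has developed no-regret policies for single caches and for networks [2]–[5], along with regret lower bounds [3], [4]. Those lower bounds also apply to centralized learners, so they cannot detect the loss of the second pass. Studies of mobile caching such as [6], [7] assume stochastic contacts. General results on delayed feedback [8], [9] multiply the regret by the square root of the delay. They give no guarantee for users who never return, and we will see that they are not tight for users who do.

Our contributions are as follows, with all savings scaled to at most one per request.

*(i)* We identify a plateau. With cacheless requesters and a large catalog, the fraction $1-(1-1/J)^J$ of the optimal saving can be learned on a time scale $CHJ$ that does not depend on $U$. Any larger fraction needs order $HU$ requests, for fixed $J$, and is out of reach if users never return. The problem is convex, and the obstruction persists when file popularity is known and uniform.

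*(ii)* We show that caches $a$ times larger, for an integer $a$, raise this plateau to exactly $a[1-(1-1/(aJ))^J]<1$.

*(iii)* We determine the minimax regret up to an absolute constant when $U\ge CJ$, $J\ge3$, $H\ge8$ and there are at least $3C$ files. For $I$ devices that all cache and request, it is $\Theta(\min\{T,I\sqrt T\})$, against at most $\sqrt{CIJT}$ with two passes. The matching policy sets memory aside for the requests whose multipliers have not yet arrived.

Several of our tools have precedents. The prices in *(i)* follow the primal–dual method for online allocation. There, $1-1/e$ is attainable for concave objectives with diminishing returns [10], and $1-(1-1/d)^d$ is optimal for ad allocation when each item has at most $d$ bidders [11], [12]. Our $J$ bounds the other side of the problem, namely the number of caches that touch one request. The same constant appears in femtocaching as a rounding loss [13], whereas here nothing is rounded. Running one learner per position follows [14]. Our lower bounds adapt the hidden drop-outs of online matching [15] and the blocking argument for delays [8]. Guessing missing gradients is a known device [16], and delay is known to enter additively in bandit problems [17].

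## II. System Model

**Network.** There are $H$ devices with a cache of integer size $C\ge1$, and $U$ devices that issue requests. In a *helper network* these two sets are disjoint. In a *peer network* they coincide, and $H=U=I$. Both are covered by [1], which allows caches of size zero. The BS holds the whole catalog of $N$ unit-size files.

**Requests.** In slot $t$, user $i_t$ requests file $n_t$. It then meets distinct caches $j_{t,1},\dots,j_{t,m_t}$ in this order, where $m_t\le J$ and $J\ge2$. We call this list the *route*. If the requester has a cache, that cache comes first. Fetching a unit of data from the $k$-th cache instead of the BS saves $w_{t,k}$, where
$$1\ge w_{t,1}\ge\dots\ge w_{t,m_t}\ge w_{t,m_t+1}:=0.$$
This covers equal D2D costs and costs that grow with the waiting time. The sequence of requests, routes and savings is otherwise arbitrary.

**Caching.** Files are MDS-coded as in [1], so that fractions stored at different caches add up. Let $y^{j,n}$ be the fraction of file $n$ at cache $j$. The feasible placements are
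$$\mathcal Y=\Big\{y\in[0,1]^{H\times N}:\ \sum_n y^{j,n}\le C\ \text{ for all } j\Big\}.$$
Caches may change freely between slots. In some results the policy is given caches of size $aC$, for an integer $a\ge1$. The benchmark always has size $C$.

**Definition 1 (One-pass policy).** During a contact, the requester and the cache learn the saving on their link and may exchange everything they know. The requester discovers its route one contact at a time. It learns that the route has ended only after the last contact is over. There is no other communication, except that all devices share a random seed and see all past requests $(i_s,n_s)$. Cache $j$ chooses $y^j_t$ from what it knows at the start of slot $t$.

The shared seed and the public requests only strengthen our lower bounds. Our algorithms use neither.

**Routing.** The requester takes as much as it still needs at each contact, and the BS supplies the rest. This is optimal because the savings do not increase along the route.

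## III. Problem Formulation

When the slot is clear, we write $w_k=w_{t,k}$, $y_k=y^{j_{t,k},n_t}$ and $Y_k=y_1+\dots+y_k$, and index other placements in the same way. The $k$-th cache supplies $\min\{1,Y_k\}-\min\{1,Y_{k-1}\}$. Summation by parts gives the saving
$$s_t(y)=\sum_{k=1}^{m_t}(w_k-w_{k+1})\min\{1,Y_k\}.\tag{1}$$
This is the BS cost minus the cost $f_t(y)$ of [1]. Conversely, every cost function of [1] with at most $J$ caches in range has this form once the caches are sorted by cost. The two models thus differ in how information flows, and not in their objectives.

The benchmark and the regret of a policy $\sigma$ are
$$\mathrm{OPT}=\max_{u\in\mathcal Y}\sum_{t=1}^T s_t(u),\qquad R_T(\sigma)=\sup\ \mathbb E\Big[\mathrm{OPT}-\sum_{t=1}^T s_t(y_t)\Big].$$
The supremum is over input sequences fixed in advance. Our algorithms are deterministic, so their guarantees also hold against adaptive adversaries.

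We need two standard facts. The first gives the multipliers of [1] in closed form.

**Lemma 1 (Multipliers).** *For a placement $y$, let*
$$\beta_l=\sum_{k=l}^{m_t}(w_k-w_{k+1})\mathbf 1\{Y_k<1\}.\tag{2}$$
*Then $\beta_l\in[0,1]$, and $\beta_l=0$ if $y_l=1$. Moreover, $s_t(u)\le s_t(y)+\sum_l\beta_l(u_l-y_l)$ for every placement $u$.*

*Proof:* The first two claims follow from (2). For the third, apply $\min\{1,z\}\le\min\{1,Y_k\}+\mathbf 1\{Y_k<1\}(z-Y_k)$ to each term of (1). ∎

**Lemma 2 (Gradient steps [18]).** *Let $\mathcal X\subset\mathbb R^N$ be closed and convex, with Euclidean projection $\Pi_{\mathcal X}$. Let $x_1=0\in\mathcal X$ and $x_{r+1}=\Pi_{\mathcal X}(x_r+\gamma\beta_re_{n_r})$, where $e_n$ is the $n$-th unit vector. Then for every $v\in\mathcal X$,*
$$\sum_r\beta_r(v^{n_r}-x_r^{n_r})\le\frac{\|v\|^2}{2\gamma}+\frac\gamma2\sum_r\beta_r^2.$$

*Proof:* Sum the inequalities $\|x_{r+1}-v\|^2\le\|x_r-v\|^2-2\gamma\beta_r(v^{n_r}-x_r^{n_r})+\gamma^2\beta_r^2$. ∎

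For $u\in\mathcal Y$ we have $\|u^j\|^2\le C$, and each slot produces at most $J$ multipliers. With two passes, the lemmas therefore bound the regret of DOCP, started from empty caches, by
$$\frac{HC}{2\gamma}+\frac{\gamma JT}{2}=\sqrt{CHJT}\qquad\text{for }\ \gamma=\gamma_0:=\sqrt{\frac{CH}{JT}}.\tag{3}$$
We use (3) as the reference. The bound printed in [1] has no factor depending on $H$, because its proof takes the squared diameter of $\mathcal Y$ to be independent of the number of caches.

## IV. One-Pass D2D Caching Algorithms

The multiplier (2) of a cache depends on the rest of the route. A one-pass policy can replace it by a price that depends only on the route so far, or it can wait for the requester to come back. We develop both options.

### A. Finding Prices Without Looking Ahead

Fix an integer $a\ge1$, and define
$$\pi=\Big(1-\frac1{aJ}\Big)^J,\qquad \rho_{J,a}=a(1-\pi).$$
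Given the amounts $y_1,\dots,y_m\in[0,1]$ on a route with $m\le J$, let $P_0=1$ and
$$P_k=P_{k-1}\Big(1-\frac{y_k}a\Big),\qquad b_k=\begin{cases}\dfrac{1-\pi/P_k}{1-\pi}&\text{if }P_k\ge\pi,\\[2mm]0&\text{otherwise.}\end{cases}\tag{4}$$
Clearly $1=b_0\ge b_1\ge\dots\ge b_m\ge0$.

**Lemma 3 (Forward prices).** *If $Y_k\ge1$, then $b_k=0$. Moreover, for every $k\le m$,*
$$D_k:=1-b_k+\frac1a\sum_{l\le k}b_ly_l\ \le\ \frac{\min\{1,Y_k\}}{\rho_{J,a}}.$$

*Proof:* Pad $y_1,\dots,y_k$ with zeros to length $J$. The AM–GM inequality gives $P_k\le(1-Y_k/(aJ))^J$. Hence $Y_k\ge1$ implies $P_k\le\pi$ and $b_k=0$. Likewise, $P_k\ge\pi$ implies $Y_k\le1$.

Suppose that $P_k\ge\pi$. Then
$$(1-\pi)(D_k-D_{k-1})=\Big(1-\frac{\pi}{P_{k-1}}\Big)-\Big(1-\frac{y_k}a\Big)\Big(1-\frac\pi{P_k}\Big)=\frac{y_k}a.$$
Since $D_0=0$, we obtain $\rho_{J,a}D_k=Y_k\le1$.

Now let $k$ be the first index with $P_k<\pi$. Decrease $y_k$ until $P_k=\pi$. The price $b_k$ remains zero, so $D_k$ does not change. The previous case, applied to the decreased value, gives $\rho_{J,a}D_k\le\min\{1,Y_k\}$. At later indices all prices are zero, so $D_k$ stays constant while $Y_k$ does not decrease. ∎

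### B. Algorithm Design

Let $\mathcal X_a=\{x\in\mathbb R^N_+:\sum_nx^n\le aC\}$. In both algorithms each cache $j$ keeps a vector $x^j$, initially zero. Its value at the start of slot $t$ is denoted $x_t^j$.

> **Algorithm 1: Forward Prices** (caches of size $aC$). In slot $t$:
>
> 1. Cache $j$ stores $y_t^{j,n}=\min\{1,x_t^{j,n}\}$.
> 2. The requester starts with $P_0=1$.
> 3. At the $k$-th contact it hands $P_{k-1}$ to the cache $j=j_{t,k}$. The cache computes (4) and returns $P_k$.
> 4. This cache sets $x^j\leftarrow\Pi_{\mathcal X_a}(x^j+\gamma w_kb_ke_{n_t})$.

Algorithm 1 passes on a single scalar and never needs to see a user twice.

The second algorithm uses the true multipliers. Call a past contact of cache $j$ *pending* until its multiplier reaches $j$. Let $p_t^{j,n}$ be the number of pending contacts for file $n$ at the start of slot $t$.

> **Algorithm 2: Reserve** (caches of size $C$). Let $\theta=C/(C+\gamma U)$. In slot $t$:
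>
> 1. Cache $j$ stores $y_t^{j,n}=\min\{1,\ \theta(x_t^{j,n}+\gamma p_t^{j,n})\}$.
> 2. On meeting cache $j$, the requester delivers the multiplier $\beta$ from their previous contact, if there was one.
> 3. If that contact was for file $n$, the cache sets $x^j\leftarrow\Pi_{\mathcal X_1}(x^j+\gamma\beta e_n)$.
> 4. When the route ends, the requester computes the multipliers (2) at $y_t$ and keeps them.

Each requester has at most one pending contact with each cache. Hence $\sum_np_t^{j,n}\le U$, and step 1 respects the capacity. In effect, the cache treats each missing multiplier as if it had its largest possible value, and shrinks all files slightly to make room.

### C. Performance Guarantees

**Theorem 1 (Saving of Forward Prices).** *In any network and on every input, Algorithm 1 with $\gamma=a\gamma_0$ satisfies*
$$\sum_{t=1}^Ts_t(y_t)\ \ge\ \rho_{J,a}\Big(\mathrm{OPT}-\sqrt{CHJT}\Big).$$

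*Proof:* Fix $u\in\mathcal Y$ and a slot. We have $\min\{1,z\}\le1-b_k+b_kz$, and $b_k\le b_l$ for $l\le k$. Therefore
$$\min\Big\{1,\sum_{l\le k}u_l\Big\}\le1-b_k+\sum_{l\le k}b_lu_l=D_k+\frac1a\sum_{l\le k}b_l(au_l-y_l).$$
Multiply by $w_k-w_{k+1}$, sum over $k$, and apply Lemma 3:
$$s_t(u)\le\frac{s_t(y_t)}{\rho_{J,a}}+\frac1a\sum_lw_lb_l(au_l-y_l).$$
In the last sum we may replace $y_l$ by $x_l$. Indeed, they differ only if $y_l=1$, and then $b_l=0$.

Now sum over the slots and apply Lemma 2 at each cache $j$, with $v=au^j\in\mathcal X_a$. The last terms add up to at most
$$\frac1a\Big(\frac{a^2HC}{2\gamma}+\frac{\gamma JT}2\Big)=\sqrt{CHJT}.\qquad∎$$

**Theorem 2 (Regret of Reserve).** *In any network, Algorithm 2 with $\gamma=C\sqrt{H/(T(CJ+2U))}$ satisfies*
$$R_T\le\sqrt{HT(CJ+2U)}.$$

*Proof:* Fix $u\in\mathcal Y$. The function $s_t$ is concave, vanishes at $0$ and is at most $1$. Hence $s_t(u)\le s_t(\theta u)+1-\theta$, where $1-\theta\le\gamma U/C$. Apply Lemma 1 to $\theta u$. A multiplier vanishes whenever the cap at $1$ in step 1 is active, so
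$$s_t(u)-s_t(y_t)\le\frac{\gamma U}C+\theta\sum_l\beta_l\,(u_l-x_l-\gamma p_l).\tag{5}$$

Fix a cache and drop its index. Let $s$ and $t$ range over the slots in which it is met, and let $\beta_t$ now denote its multiplier from slot $t$. For the analysis, deliver all remaining multipliers after slot $T$, in any order. Let $\hat x_t$ be the cache's vector just before the step that uses $\beta_t$. Lemma 2, applied in the order of delivery, gives
$$\sum_t\beta_t(u^{n_t}-\hat x_t^{n_t})\le\frac C{2\gamma}+\frac\gamma2\sum_t\beta_t^2.\tag{6}$$

Let $A_t$ be the set of slots $s$ with $n_s=n_t$ whose step is taken after the start of slot $t$ and before the step of $t$. The projection of a nonnegative vector $z$ onto $\mathcal X_1$ has coordinates $\max\{z^n-\mu,0\}$ for some $\mu\ge0$. It therefore raises no coordinate, and
$$\hat x_t^{n_t}\le x_t^{n_t}+\gamma\sum_{s\in A_t}\beta_s.\tag{7}$$

Suppose that $s\in A_t$. The step of $s$ is taken after both slots have started, and the step of $t$ comes later still. So the earlier of the two contacts is pending at the start of slot $\max\{s,t\}$. Also $t\notin A_s$, so each unordered pair arises at most once. Bounding $\beta_s\beta_t$ by $\beta_{\max\{s,t\}}$ yields
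$$\sum_t\sum_{s\in A_t}\beta_t\beta_s\le\sum_t\beta_t\,p_t^{n_t}.\tag{8}$$

By (7) and (8), the sum $\sum_t\beta_t(u^{n_t}-x_t^{n_t}-\gamma p_t^{n_t})$ is at most the left side of (6). Summing (5) over the slots and (6) over the caches, and using $\theta\le1$, we get
$$R_T\le\frac{\gamma UT}C+\frac{HC}{2\gamma}+\frac{\gamma JT}2.\tag{9}$$
The stated step size gives the result. ∎

Without the term $\gamma p$ in step 1, the pairs in (8) would add up to $\gamma JUT$ to the bound. That gives the usual delayed-feedback rate $O(\sqrt{CHJUT})$. Reserving memory replaces the product $CJ\cdot U$ by the sum $CJ+2U$.

## V. Limits of One-Pass Policies

Both lower bounds use random inputs in which every link has saving $1$. Averaging over the input then gives a fixed bad sequence. A *block* is a run of consecutive slots with distinct requesters. Within a block, a user has had no contact before its own slot, so it can bring no news from further down the route.

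### A. The Plateau

**Theorem 3 (Optimality of $\rho_{J,a}$).** *Consider a helper network with $N\ge aJC$, and let $T\le U\lfloor H/(aJ^2)\rfloor$. For every one-pass policy with caches of size $aC$, there is an input with*
$$\mathrm{OPT}=T\qquad\text{and}\qquad\mathbb E\sum_{t=1}^Ts_t(y_t)\le\rho_{J,a}\,T.$$

*Proof:* Let $q=aJ$. Divide $qC$ files into $q$ classes of size $C$, indexed by $\mathbb Z_q$. Split the horizon into at most $\lfloor H/(qJ)\rfloor$ blocks. Give each block its own *cluster* of $qJ$ caches $(k,h)$, where $k\in\{1,\dots,J\}$ is the *layer* and $h\in\mathbb Z_q$.

For each block, draw independent uniform secrets $\xi_1,\dots,\xi_{J-1}\in\mathbb Z_q$, and put $\xi_J=0$. The *label* of cache $(k,h)$ is the class $h+\xi_k$.

In each slot, independently draw a uniform file $n$ among the $qC$ files and uniform $h_1,\dots,h_{J-1}\in\mathbb Z_q$. Let $\nu$ be the class of $n$, and put $h_J=\nu$. The route is $(1,h_1),\dots,(K,h_K)$, where
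$$K=\min\{k:\ h_k+\xi_k=\nu\}\le J.$$
Every route ends at a cache labeled with the requested class. Storing at each cache the class of its label therefore gives $\mathrm{OPT}=T$.

Fix a slot and a layer $k<J$. Let $\mathcal G_k$ consist of the seed, everything that happened before the block, the draws $(n,h_1,\dots,h_{J-1})$ of the earlier slots of the block, and $\xi_1,\dots,\xi_{k-1}$.

We claim that $\mathcal G_k$ determines what the caches in layers $1,\dots,k$ know at the start of the slot. This follows by induction over the contacts of the block. Whether and where a user reaches a layer $l\le k$ depends only on its own draws and on $\xi_1,\dots,\xi_{l-1}$. On arrival, the user knows only its history before the block, the public requests, its own request, and what it has learned in layers below $l$. Whatever it learns afterwards cannot return to layer $l$ within the block, since all routes move up the layers and no user requests twice. This proves the claim.

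Let $y_k$ be the amount of file $n$ at cache $(k,h_k)$, whether or not the route gets there, and let $\lambda=1-1/q$. We use three facts.

- Given $\mathcal G_k$, the contents of layer $k$ are fixed and $(n,h_k)$ is uniform. Hence $\mathbb E[y_k]\le aC/(qC)=1/J$.
- Given $\mathcal G_k$, $n$ and $h_k$, the event $K\ge k$ has probability $\lambda^{k-1}$, because $h_1,\dots,h_{k-1}$ are uniform.
- Given $\mathcal G_k$ and all draws of the slot, the secrets $\xi_k,\dots,\xi_{J-1}$ are still independent and uniform. If $K\ge k$, then $K<J$ with probability $1-\lambda^{J-k}$.

Together they give
$$\mathbb E\big[y_k\mathbf 1\{k\le K<J\}\big]\le\frac{\lambda^{k-1}-\lambda^{J-1}}J.$$
The event $K=J$ has probability $\lambda^{J-1}$, and on it the saving is at most $1$. Otherwise the saving is at most $y_1+\dots+y_K$. Thus
$$\mathbb E\,s_t(y_t)\le\lambda^{J-1}+\sum_{k=1}^{J-1}\frac{\lambda^{k-1}-\lambda^{J-1}}J=\frac1J\sum_{k=1}^J\lambda^{k-1}=\frac qJ(1-\lambda^J)=\rho_{J,a}.\qquad∎$$

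The last line expresses $\rho_{J,a}$ as the average of $1,\lambda,\dots,\lambda^{J-1}$, so $\rho_{J,a}<1$.

Under *complete churn*, every request comes from a new user, so $U=T$. A single cluster then suffices for every horizon, and the slots are i.i.d. once the secrets are fixed. Hence, with $H\ge aJ^2$ and $N\ge aJC$, the regret is linear in $T$. By Theorem 1, $\rho_{J,a}$ is exactly the largest fraction of $\mathrm{OPT}$ that can be guaranteed up to $o(T)$.

For a fixed population, the same constant is a threshold for the learning time.

**Corollary 1 (Learning time).** *Consider a helper network with $N\ge JC$ and caches of size $C$. Let $\varepsilon>0$, and let the target be an expected saving of at least $\alpha\,\mathrm{OPT}-\varepsilon T$ on every input.*

1. *If $\alpha\le\rho_{J,1}$, a one-pass policy meets the target for every $T\ge CHJ/\varepsilon^2$, whatever the value of $U$.*
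2. *If $\rho_{J,1}+\varepsilon<\alpha\le1$, no one-pass policy meets it for $T\le U\lfloor H/J^2\rfloor$, and one does for every $T\ge H(CJ+2U)/\varepsilon^2$.*

*Proof:* The first part follows from Theorem 1, and the second from Theorems 3 and 2. ∎

### B. The Minimax Regret

Beyond the plateau, the lost pass still increases the coefficient of $\sqrt T$ in the regret.

**Theorem 4 (Regret lower bound).** *Consider a helper network with $J\ge2$, $H\ge3$ and $N\ge2C$, or a peer network with $J\ge3$, $I\ge8$ and $N\ge3C$. Every one-pass policy with caches of size $C$ has*
$$R_T\ge\frac1{140}\min\big\{T,\sqrt{HUT}\big\}.$$

*Proof:* Let $g=2$ in a helper network and $g=3$ in a peer network. Take $g$ classes of $C$ files, numbered from $1$. A cluster now has one *front* cache and $g$ *back* caches, one for each class. We use $M$ disjoint clusters and $V$ requesters outside them:

- in a helper network, $M=\lfloor H/3\rfloor\ge H/5$ and $V=U$;
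- in a peer network, $M=\lfloor I/8\rfloor\ge I/15$ and $V=I-4M\ge I/2$.

In both cases $MV\ge HU/30$.

Each block is assigned to one cluster and has its own independent secret $\xi$, uniform over the classes. In each slot the file is drawn independently and uniformly from the $gC$ files. The user consults its own cache, if it has one, and then meets the front cache. If the file is in class $\xi$, the route ends there and we call the request *stranded*. Otherwise the user also meets the back cache of the file's class. We call $1-s_t$ the *loss* in a slot.

*Loss of the policy.* Let $z^n$ be the total amount of file $n$ in the front cache and the requester's own cache at the start of a slot. Then $\sum_nz^n\le(g-1)C$. During a block, the front cache meets every requester before that user can learn anything about $\xi$. So $z$ is determined by the seed, the history before the block, and the earlier files of the block. It is therefore independent of the pair formed by $\xi$ and the current file.

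A request is stranded with probability $1/g$, and its file is then still uniform. The expected loss in each slot is thus at least
$$\frac1g\Big(1-\frac{(g-1)C}{gC}\Big)=\frac1{g^2}.\tag{10}$$

*Loss of a static placement.* Suppose that a cluster receives $B\ge1$ blocks of length $L$. Let $X_\nu$ count its stranded requests of class $\nu$, so that $\mathbb EX_\nu=BL/g^2$. Let each back cache store its class. In a peer network, let every requester store class 3. Let the front cache store whichever of classes 1 and 2 has more stranded requests. The loss on this cluster is
$$\min\{X_1,X_2\}=\tfrac12(X_1+X_2)-\tfrac12|X_1-X_2|.$$

*The gap.* By (10), the cluster contributes at least $\frac12\mathbb E|X_1-X_2|$ to the expected regret. Let $S$ be the number of its blocks with secret 1 minus the number with secret 2. Given the secrets, $X_1-X_2$ has mean $LS/g$. By Jensen's inequality, the contribution is at least $\frac L{2g}\mathbb E|S|$.

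The variable $S$ is a sum of $B$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $v=2B/g\ge2/3$, and $\mathbb ES^4\le v+3v^2\le4.5v^2$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{v^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{\frac v{4.5}}\ge\frac{\sqrt B}3.$$
So the cluster contributes at least $L\sqrt B/18$.

*The schedule.* If $T<MV$, split the horizon into at most $M$ blocks of length at most $V$, each on its own cluster. The expected regret is then at least $T/18$.

Otherwise, give each cluster $B=\lfloor T/(MV)\rfloor\ge T/(2MV)$ blocks of length $V$. Fill the remaining slots with class-1 requests that meet a back cache of class 1. The static placement has no loss in those slots. The expected regret is at least
$$\frac{MV\sqrt B}{18}\ge\frac{\sqrt{MVT/2}}{18}\ge\frac{\sqrt{HUT}}{18\sqrt{60}}\ge\frac{\sqrt{HUT}}{140}.\qquad∎$$

Since $R_T\le T$ always holds, Theorems 2 and 4 give the following.

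**Corollary 2.** *Under the conditions of Theorem 4, if $U\ge CJ$, the minimax regret of one-pass policies is $\Theta(\min\{T,\sqrt{HUT}\})$, with absolute constants. In a peer network this is $\Theta(\min\{T,I\sqrt T\})$.*

For $T\ge HU$, this exceeds the two-pass bound (3) by a factor of order $\sqrt{U/(CJ)}$.

### C. Spare Memory, Peer Networks and BS Assistance

Extra memory cannot remove the plateau. It does restore the rate (3) in the long run, at an additive cost of optimal order.

**Proposition 1 (Spare memory).** *Let $\delta>0$. With caches of size $(1+\delta)C$, a one-pass policy achieves*
$$R_T\le\sqrt{CHJT}+\frac{HU}{2\delta}.$$
*In the networks of Theorem 4, if $\delta\le1/70$ and $T\ge HU/(70\delta)^2$, every one-pass policy with such caches has $R_T=\Omega(HU/\delta)$.*

*Proof:* Run Algorithm 2 with $\theta=1$ and $\gamma=\min\{\gamma_0,\delta C/U\}$. This fits in the larger caches. The first term of (9) disappears, and the other two give the upper bound.

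For the lower bound, the extra memory reduces (10) by $\delta(g-1)/g^2\le\delta/4$. Run the construction of Theorem 4 for $T'=\lfloor HU/(70\delta)^2\rfloor\ge HU$ slots, and fill the remaining slots as before. The regret is at least
$$\frac{\sqrt{HUT'}}{140}-\frac{\delta T'}4\ge\frac{\sqrt2-1}{19600}\cdot\frac{HU}\delta.\qquad∎$$

Peer networks also have a plateau, whose height we locate up to a shift of one in $J$ and an arbitrarily small error.

**Proposition 2 (Peer networks).** *Let $J'=J-1\ge2$, and let $Q\ge1$ be an integer. In a peer network with $N\ge QaJ'C$ and $T\le\lceil I/2\rceil\lfloor I/(2QaJ'^2)\rfloor$, the conclusion of Theorem 3 holds with $\rho_{J',a}+1/(QJ')$ in place of $\rho_{J,a}$.*

*Proof:* Let $\lceil I/2\rceil$ devices issue the requests. From the others, build clusters as in Theorem 3 with $J'$ in place of $J$. Give each block $Q$ clusters with disjoint files and independent secrets. Each request picks one of these clusters uniformly and consults its own cache before entering it.

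Given the chosen cluster, the proof of Theorem 3 bounds the expected saving from that cluster by $\rho_{J',a}$. The requested file is uniform over $QaJ'C$ files, so the user's own cache adds at most $1/(QJ')$ in expectation. ∎

Finally, suppose that after every $\Delta$ slots the BS tells every device all that any device knows, where $\Delta\le U/2$. Then Theorems 2–4 hold with $\Delta$ in place of $U$. For the upper bound, the caches apply all missing multipliers at each broadcast, so at most $\Delta$ contacts are pending at each cache. For the lower bounds, the blocks are the intervals between broadcasts, with $V=\Delta$ in Theorem 4. Each broadcast then reveals only the secrets of finished blocks.

## VI. Numerical Results

The table lists the plateau $\rho_{J,a}$, evaluated from its formula.

| Cache size | $J=2$ | $J=3$ | $J=5$ | $J=10$ | $J\to\infty$ |
|---|---|---|---|---|---|
| $C$ | 0.750 | 0.704 | 0.672 | 0.651 | 0.632 |
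| $2C$ | 0.875 | 0.843 | 0.819 | 0.803 | 0.787 |
| $4C$ | 0.938 | 0.919 | 0.905 | 0.895 | 0.885 |

As an example, take a helper network with $H=100$, $C=6$, $J=2$, $N\ge12$ and $U=10^6$. Consider inputs on which a static placement saves the full BS cost of every request. For any horizon of at least $3\cdot10^5$ requests, Algorithm 1 saves more than 70%. No one-pass policy can guarantee more than 75% for any horizon up to $2.5\cdot10^7$. At that horizon, (3) guarantees more than 99% with two passes.

## VII. Conclusions

The robustness of DOCP to mobility rests on the message that the requester returns to each cache. Without it, learning in helper networks stalls at the fraction $1-(1-1/J)^J$, and under complete churn it stays there. When users return, no regret is again possible, but for large populations the best rate is $\sqrt{HUT}$. Both limits are attained by simple variants of the gradient update in [1].

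Three questions remain open: the exact plateau in peer networks, the exact dependence of the one-pass regret on $J$ when $U<CJ$, and the benefit of a BS that relays messages at times chosen by the devices.
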